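\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tpre}{T_{\mathrm{pre}}}
\newcommand{\Tad}{T_{\mathrm{ad}}}

\begin{document}

\title{Adaptive versus Predetermined Step Sizes for\\ Distributed Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection methods allow a network of agents to minimize a sum of convex functions when each agent has a private convex constraint set. In such methods, adaptive step sizes are usually regarded as a way to avoid tuning. We prove that they change the complexity of the problem, and we determine the gain on every connected graph up to logarithmic factors. Let the graph have $N$ vertices and diameter $D$. If the coefficients of a method do not depend on the constraint sets, the optimal number of communication rounds for accuracy $\epsilon$ is $\Gamma/\epsilon$ up to a factor $O(\log 2D)$. Here $2\Gamma^2$ is the smallest maximal commute time of a weighted random walk on the graph. This number of rounds is always at least of order $\sqrt N/\epsilon$, whatever weights, momentum or local iterations are used. With adaptive step sizes the optimal number is $D/\epsilon$ up to a factor $O(\log N)$. For fixed accuracy and bounded diameter, the gain is therefore exponential. It is attained by a prediction-correction method in which each link scales its step size by the largest multiplier it has carried. The method needs no knowledge of the graph, and keeps its guarantee when an adversary cuts links, with $D$ the diameter of what survives. For unconstrained strongly convex problems, a restarted version attains the optimal rate of a fixed network, up to a logarithmic factor, under such failures.
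\end{abstract}

\section{Introduction}

Sensor networks, robot teams and learning systems often have to agree on one decision while the relevant data and restrictions are scattered over many devices. No device sees the whole problem, and each can talk only to its neighbors. The number of communication rounds is then a basic measure of cost.

Distributed consensus optimization describes this situation by
\begin{equation}
\min_x\ F(x):=\frac1N\sum_{i=1}^N f_i(x)\qquad \text{s.t.}\quad x\in\bigcap_{i=1}^N\X_i. \label{P}
\end{equation}
Only agent $i$ can evaluate the gradient of $f_i$ and project onto the convex set $\X_i$.

Many methods are available. Nedi\'c, Ozdaglar and Parrilo \cite{nop} combined averaging with projected subgradient steps. Chang et al.\ \cite{chw} studied consensus ADMM, and Shi et al.\ \cite{pgextra} introduced PG-EXTRA. Lan et al.\ \cite{llz} obtained $O(1/\epsilon)$ rounds with a primal-dual method. For unconstrained strongly convex problems, Scaman et al.\ \cite{scaman} found the optimal dependence on the spectral gap. All these methods fix their coefficients in advance. Long \cite{long}, building on Korpelevich \cite{korp} and He \cite{he}, proposed the projection-based prediction-correction method (PPCM), in which every agent adapts its own step size, and suggested its use on changing networks. Further adaptive methods are due to Kuruzov et al.\ \cite{ksg}, Atenas et al.\ \cite{adt} and Chen et al.\ \cite{cks1,cks2}. They adapt to the curvature of the objective and work with a fixed gossip matrix.

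The idea behind PPCM raises a basic question. Can agents that choose their own step sizes be faster than \emph{every} schedule designed in advance with full knowledge of the network? We answer it on every connected graph. Let $\Tpre$ and $\Tad$ be the optimal numbers of rounds for projection methods with predetermined and with adaptive coefficients, as defined in Section~\ref{sec:model}. We prove
\begin{equation}
\frac{\Psi}{200\,\epsilon}\le \Tpre\le\frac{200\,\Gamma}{\epsilon}\le\frac{600\,\Psi\log_2(2D)}{\epsilon},
\qquad
\frac{D}{3\epsilon}\le\Tad\le\frac{3000\,D\ln N}{\epsilon}. \label{main}
\end{equation}
Here $D$ is the diameter, $2\Gamma^2$ is the optimal commute time, and $\Psi\ge\sqrt N$ is a packing parameter. Neither complexity is determined by the spectral gap. On a complete graph they are $\Theta(\sqrt N/\epsilon)$ and $O(\log N/\epsilon)$. The first lower bound also applies to rules that adapt only to curvature, including that of PPCM. Our method escapes it by adapting to the multipliers. It uses no leader or spanning tree, and it tolerates adversarial link failures.

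Several ideas come from earlier work. The lower bound on $\Tpre$ applies the argument of Nisan and Szegedy \cite{ns} for the approximate degree of OR to products of projections. Arjevani and Shamir \cite{as16} used polynomial approximation against oblivious centralized methods. Distances between possible targets and commute times play similar roles in quantum search on graphs \cite{aa,belovs}. Our method combines PPCM with diagonal preconditioning \cite{pc} and the acceleration of Chen, Lan and Ouyang \cite{clo}. A primal metric that grows with the dual variable is the idea behind Sherman's area convexity for $\ell_\infty$ regression \cite{sherman,jt}, the closest precedent for our upper bound. Running maxima appear in the step size rule of Ivgi et al.\ \cite{dog}. To our knowledge, the separation \eqref{main} and the diameter-dependent rates under link failures are new.

\section{Preliminaries}

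\subsection{Norm}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(c,\rho)$ for a closed ball, and $\|x\|_H^2=x^THx$ for positive definite $H$. Put $\ln_+t=\ln\max\{1,t\}$. For $v=(v_1,\dots,v_N)$ with $v_i\in\R^n$, let
\[
|v|=\frac1N\sum_{i=1}^N\|v_i\|.
\]
We call $v$ \emph{balanced} if $\sum_i v_i=0$.

\begin{remark}
The step size condition in \cite{long} is derived from the identity $\|A\|_H=\|A\|$ for induced norms. This identity fails in general: if $A$ swaps two coordinates and $H=\mathrm{diag}(1,4)$, then $\|A\|_H=2$. We use no estimate from \cite{long}.
\end{remark}

\subsection{Graph theory}
Let $\G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ vertices, distance $d(i,j)$ and diameter $D$. Orient the edges arbitrarily, and let $(Cx)_e=x_i-x_j$ for $e=(i,j)$. Every vector $C^T\lambda$ is balanced.

For positive edge weights $w$, let $W=\sum_e w_e$. The effective resistance between $i$ and $j$ is the minimum of $\sum_e\phi_e^2/w_e$ over unit flows $\phi$ from $i$ to $j$. Let $\mathcal R(w)$ be its maximum over all pairs. Then $2W\mathcal R(w)$ is the largest commute time of the random walk with weights $w$ \cite{chandra}.

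\begin{definition}
Let $\Pi(\delta)$ be the largest size of a set of vertices with pairwise distances at least $\delta$. Define
\[
\Gamma=\inf_w\sqrt{W\mathcal R(w)},\qquad \Psi=\max_{\delta\in\{1,\dots,D\}}\delta\sqrt{\Pi(\delta)}.
\]
\end{definition}
Taking $\delta=1$ and $\delta=D$ gives $\Psi\ge\max\{\sqrt N,D\}$. The Cauchy--Schwarz inequality gives $\Gamma\ge1$.

\begin{lemma}\label{lem:net}
$\Gamma\le3\Psi\log_2(2D)$.
\end{lemma}
\begin{proof}
Let $J=\lfloor\log_2D\rfloor+1$ and $\mathcal V_0=\mathcal V$. For $0\le j<J$, let $\mathcal V_{j+1}$ be a maximal subset of $\mathcal V_j$ with pairwise distances at least $2^{j+1}$. Then $\mathcal V_J$ is a single vertex. Write $N_j$ for the size of $\mathcal V_j$.

Join each vertex of $\mathcal V_j$ to $\mathcal V_{j+1}$ by a path of length less than $2^{j+1}$, and add weight $N_j^{-1/2}$ to every edge of that path. The total weight is at most
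\[
I:=\sum_{j<J}2^{j+1}\sqrt{N_j}\le2J\Psi.
\]
Every vertex reaches $\mathcal V_J$ by one path from each level. Hence any two vertices are joined by a path with $\sum_e1/w_e\le2I$. Giving the unused edges arbitrarily small weights, we obtain $\Gamma\le\sqrt2\,I\le3J\Psi$.
\end{proof}

\begin{lemma}\label{lem:flow}
Let $v$ be balanced.
\begin{enumerate}
\item[(a)] On any connected spanning subgraph of diameter at most $D'$, there is $\nu$ with $C^T\nu=v$, $\max_e\|\nu_e\|\le N|v|$ and $\sum_e\|\nu_e\|\le D'N|v|$, vanishing outside that subgraph.
\item[(b)] For any positive weights $w$, there is $\nu$ with $C^T\nu=v$ and $\sum_e\|\nu_e\|^2/w_e\le N^2|v|^2\mathcal R(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi^i$ be a unit flow from $i$ to vertex $1$, with $\phi^1=0$, and put $\nu_e=\sum_i\phi^i_ev_i$. Since $v$ is balanced, $C^T\nu=v$. Use shortest paths of the subgraph for (a), and flows of least energy for (b). The triangle inequality gives the bounds.
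\end{proof}

\subsection{Properties of projection}
Let $\Y$ be nonempty, closed and convex, let $r>0$, and put $x^+=P_\Y[x-g/r]$. The optimality condition of the projection is equivalent to
\begin{equation}
g^T(x^+-u)\le\frac r2\big(\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2\big),\qquad\forall u\in\Y. \label{three}
\end{equation}
Intersecting with a ball amounts to choosing one scalar coefficient.

\begin{lemma}\label{lem:ball}
Let the closed convex set $\X$ meet $\mathbb B(0,1)$, and let $\Y=\X\cap\mathbb B(0,2)$. For every $y$ there is $t\in(0,1]$ with $P_\Y[y]=P_\X[ty]$.
\end{lemma}
\begin{proof}
If $\|P_\X[y]\|\le2$, take $t=1$. Otherwise, since $\|P_\X[0]\|\le1$, continuity gives $t\in(0,1)$ such that $x=P_\X[ty]$ has norm $2$. For $u\in\Y$,
\[
t(y-x)^T(u-x)=(ty-x)^T(u-x)+(1-t)x^T(u-x)\le0.
\]
Thus $x=P_\Y[y]$.
\end{proof}

\subsection{Two inequalities}
Let $f_i$ be convex with $L_i$-Lipschitz gradient on $\R^n$. For a given $x^*$, put $B_i(x)=f_i(x)-f_i(x^*)-\nabla f_i(x^*)^T(x-x^*)$. Then
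\begin{equation}
0\le B_i(x)\le\frac{L_i}2\|x-x^*\|^2,\qquad B_i(y)\le2B_i(x)+L_i\|y-x\|^2. \label{breg}
\end{equation}
The last bound follows from the descent lemma and $\|\nabla B_i(x)\|^2\le2L_iB_i(x)$.

We also use Markov's inequality \cite{rivlin}. If a real polynomial $Q$ of degree at most $q$ maps $[0,1]$ into an interval of length $l$, then
\begin{equation}
|Q'(0)|\le q^2l. \label{markov}
\end{equation}

\section{The Distributed Optimization Model}\label{sec:model}

We consider \eqref{P} with closed convex sets $\X_i\subseteq\R^n$, in any dimension $n$, under the following conditions.
\begin{enumerate}
\item[(A1)] Each $f_i:\R^n\to\R$ is convex and has a $1$-Lipschitz gradient.
\item[(A2)] There is a solution $x^*$ with $\|x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le1$ for all $i$.
\item[(A3)] There are vectors $\xi_i$ in the normal cones of $\X_i$ at $x^*$ with $\sum_i(\nabla f_i(x^*)+\xi_i)=0$ and $|\xi|\le1$.
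\end{enumerate}
Any convex instance with Lipschitz gradients and a Lagrangian saddle point satisfies these conditions after $x$ and the objective are rescaled. Outputs $z_1,\dots,z_N$ form an \emph{$\epsilon$-solution} if
\[
F(z_j)-F(x^*)\le\epsilon\quad\text{and}\quad\dist(z_j,\X_i)\le\epsilon\qquad\text{for all } i,j.
\]

\begin{remark}
The norm in (A3) is the one that Slater's condition controls independently of $N$. If $\mathbb B(\hat x,\rho)$ lies in every $\X_i$, then $\rho\|\xi_i\|\le\xi_i^T(x^*-\hat x)$, and summation gives $|\xi|\le\|\nabla F(x^*)\|\|\hat x-x^*\|/\rho$. Euclidean analyses involve the root mean square of the $\|\xi_i\|$, which can be $\sqrt N$ times larger.
\end{remark}

\begin{definition}
In a \emph{projection method}, each agent keeps a list of vectors that initially contains only $0$. Between rounds, agent $i$ may append finitely many vectors. Each is a linear combination of listed vectors, or is $\nabla f_i(y)$ or $P_{\X_i}[y]$ for a listed $y$. In one round, an agent may send any listed vectors to its neighbors. Finally it outputs a listed vector.

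The method is \emph{predetermined} if its sequence of operations and its scalar coefficients do not depend on $\X_1,\dots,\X_N$. They may vary with the agent and the round, and may depend on the whole graph, on $\epsilon$ and on all the objective functions. In an \emph{adaptive} method, an agent's choices may also depend on its own set and on what it has received.
\end{definition}

Let $\Tpre(\G,\epsilon)$ and $\Tad(\G,\epsilon)$ be the least numbers of rounds in which a method of each kind returns an $\epsilon$-solution for all instances satisfying (A1)--(A3).

These two numbers refer to a reliable network. Our adaptive method is analyzed in a harder setting. In each round an adversary, who sees all states, may cut any links. A cut link delivers nothing in either direction, so both ends notice the failure. The links that work throughout a run form the \emph{backbone}, which is assumed connected and spanning. The agents do not know it in advance. This is the interval connectivity model of \cite{klo,jy}. As in \cite{metelev}, a link that fails once is not used again during the run, and new links are ignored.

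\section{The Self-Scaling Prediction-Correction Method}

\subsection{Motivation}
A primal-dual method with step size $s_e$ on link $e$ has an error bound of the form
\[
\frac1{NK}\sum_e\Big(R^2s_e+\frac{\|\nu_e\|^2}{s_e}\Big),
\]
where $K$ counts iterations, $R$ bounds the primal distances and $\nu$ is an optimal multiplier. The best choice is $s_e=\|\nu_e\|/R$. By Lemma~\ref{lem:flow}(a), it gives a bound proportional to the diameter. However, one agent's constraint may have to resist the gradients of all the others. Then $\nu$ is of order $N$ near that agent, and nobody knows beforehand which agent it is.

We therefore let $s_e$ follow the current multiplier. The primal metric must grow with $s_e$, which destroys the usual contraction property. We show that the simultaneous decrease of the dual metric pays for this growth.

\subsection{Scheme of the proposed method}
Let $h_i$ be convex functions on $\R^n$ and let $\Y_i$ be closed convex sets with a common point. Fix $K\ge1$ and $R,a,\ell_0>0$. Let $L_i\ge\ell_0$ be a Lipschitz constant of $\nabla h_i$, and put $\bar L=\frac1N\sum_iL_i$. The $L_i$ are used only in the analysis. Set
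\[
\gamma_k=\frac kK,\qquad A_k=\sum_{t=1}^k\gamma_t,\qquad\theta_k=\frac{\gamma_k}{A_k}=\frac2{k+1}.
\]
Start from $x_i^0=z_i^0=P_{\Y_i}[0]$, $\lambda^0=0$, $\ell_i^0=\ell_0$ and
\begin{equation}
s_e^1=\frac a{\max\{d_i,d_j\}},\qquad e=(i,j), \label{init}
\end{equation}
where $d_i$ is the initial degree of $i$. For $k=1,\dots,K$, perform the following steps.

\paragraph*{Prediction step}
Agent $i$ forms $y_i^k=(1-\theta_k)z_i^{k-1}+\theta_kx_i^{k-1}$ and $g_i^k=\nabla h_i(y_i^k)$, and computes
\begin{align}
r_i^k&=\frac{4\ell_i^k}K+2\sum_{e\ni i}s_e^k, \label{r}\\
\tilde x_i^k&=P_{\Y_i}\Big[x_i^{k-1}-\frac{\gamma_k}{r_i^k}\big(g_i^k+(C^T\lambda^{k-1})_i\big)\Big],\qquad z_i^k=(1-\theta_k)z_i^{k-1}+\theta_k\tilde x_i^k. \label{pre}
\end{align}
Here $\ell_i^k$ is the first of $\ell_i^{k-1},2\ell_i^{k-1},4\ell_i^{k-1},\dots$ for which
\begin{equation}
\|\nabla h_i(z_i^k)-g_i^k\|\le\ell_i^k\|z_i^k-y_i^k\|. \label{test}
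\end{equation}
Thus $\ell_i^k\le2L_i$. After neighbors exchange their predictors, set
\begin{equation}
\lambda_e^k=\begin{cases}\lambda_e^{k-1}+\gamma_ks_e^k(C\tilde x^k)_e&\text{if $e$ has not failed so far},\\0&\text{otherwise}.\end{cases} \label{dual}
\end{equation}

\paragraph*{Correction step}
Agent $i$ computes
\begin{equation}
x_i^k=P_{\Y_i}\Big[x_i^{k-1}-\frac{\gamma_k}{r_i^k}\big(g_i^k+(C^T\lambda^k)_i\big)\Big]. \label{cor}
\end{equation}

\paragraph*{Scaling step}
Each link updates its step size by
\begin{equation}
s_e^{k+1}=\max\Big\{s_e^k,\ \frac{\|\lambda_e^k\|}{4R}\Big\}. \label{scale}
\end{equation}
A failed link keeps its last step size, which still counts in \eqref{r}.

The outputs are $z=z^K$ and the balanced vector $p=A_K^{-1}\sum_k\gamma_kC^T\lambda^k$. Note that $z=A_K^{-1}\sum_k\gamma_k\tilde x^k$, so $z_i\in\Y_i$. We call this the Self-Scaling Prediction-Correction Method (SPCM).

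\subsection{Theoretical analysis}
Fix $u\in\Y_1\times\dots\times\Y_N$ and a multiplier $\nu$ supported on the backbone. Let $R_k=\mathrm{diag}(r_i^kI_n)$, $S_k=\mathrm{diag}(s_e^kI_n)$ and
\[
\Theta_k=\tfrac12\big(\|x^{k-1}-u\|_{R_k}^2-\|x^k-u\|_{R_k}^2\big)+\tfrac12\big(\|\lambda^{k-1}-\nu\|_{S_k^{-1}}^2-\|\lambda^k-\nu\|_{S_k^{-1}}^2\big).
\]
The first two lemmas hold for arbitrary positive $s_e^k$.

\begin{lemma}\label{lem:step}
For every $k$,
\[
\gamma_k\big[(g^k)^T(\tilde x^k-u)+\nu^TC\tilde x^k-(\lambda^k)^TCu\big]\le\Theta_k-\tfrac12\|\tilde x^k-x^{k-1}\|_{R_k}^2.
\]
\end{lemma}
\begin{proof}
Apply \eqref{three} to \eqref{cor} with test point $u$, and to \eqref{pre} with test point $x^k$. With $\omega=\tilde x^k-x^k$, the sum of the two inequalities gives
\begin{align*}
\gamma_k(g^k+C^T\lambda^k)^T(\tilde x^k-u)\le{}&\tfrac12\|x^{k-1}-u\|_{R_k}^2-\tfrac12\|x^k-u\|_{R_k}^2-\tfrac12\|\tilde x^k-x^{k-1}\|_{R_k}^2\\
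&-\tfrac12\|\omega\|_{R_k}^2+\gamma_k(\lambda^k-\lambda^{k-1})^TC\omega.
\end{align*}
Since $\gamma_k\le1$, the last term is at most
\[
\tfrac12\|\lambda^k-\lambda^{k-1}\|_{S_k^{-1}}^2+\sum_{e=(i,j)}s_e^k\big(\|\omega_i\|^2+\|\omega_j\|^2\big)
\le\tfrac12\|\lambda^k-\lambda^{k-1}\|_{S_k^{-1}}^2+\tfrac12\|\omega\|_{R_k}^2,
\]
where we used \eqref{r}. On every link,
\[
\gamma_k(\nu_e-\lambda_e^k)^T(C\tilde x^k)_e=\frac{\|\lambda_e^{k-1}-\nu_e\|^2-\|\lambda_e^k-\nu_e\|^2-\|\lambda_e^k-\lambda_e^{k-1}\|^2}{2s_e^k}.
\]
For a working link this follows from \eqref{dual}. For a failed link $\nu_e=\lambda_e^k=0$, and both sides vanish. Adding these identities to the first inequality proves the lemma.
\end{proof}

For balanced $v$, define
\[
\Gap(u,v)=\frac1N\sum_i\big[h_i(z_i)+v_i^Tz_i-h_i(u_i)-p_i^Tu_i\big].
\]

\begin{lemma}\label{lem:sum}
We have $NA_K\Gap(u,C^T\nu)\le\sum_{k=1}^K\Theta_k$, where $A_K=(K+1)/2$.
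\end{lemma}
\begin{proof}
Convexity and \eqref{test} give
\[
h_i(z_i^k)\le h_i(y_i^k)+\nabla h_i(z_i^k)^T(z_i^k-y_i^k)\le h_i(y_i^k)+(g_i^k)^T(z_i^k-y_i^k)+\ell_i^k\|z_i^k-y_i^k\|^2.
\]
We have $z^k-y^k=\theta_k(\tilde x^k-x^{k-1})$ and $A_k\theta_k^2\ell_i^k\le2\ell_i^k/K\le r_i^k/2$. Multiply by $A_k$ and use $A_kz^k=A_{k-1}z^{k-1}+\gamma_k\tilde x^k$. With $h(x)=\sum_ih_i(x_i)$, convexity then yields
\[
A_kh(z^k)\le A_{k-1}h(z^{k-1})+\gamma_kh(u)+\gamma_k(g^k)^T(\tilde x^k-u)+\tfrac12\|\tilde x^k-x^{k-1}\|_{R_k}^2.
\]
Insert Lemma~\ref{lem:step} and sum over $k$, using $A_0=0$.
\end{proof}

The $\Theta_k$ do not telescope, because the metrics change. The next lemma settles this link by link. Its first term is the link's share of the primal cost.

\begin{lemma}\label{lem:link}
Suppose each $\Y_i$ has diameter at most $R$, and \eqref{scale} is used. Then, for every link $e$,
\[
2R^2s_e^{K+1}+\sum_{k=1}^K\frac{\|\lambda_e^{k-1}-\nu_e\|^2-\|\lambda_e^k-\nu_e\|^2}{2s_e^k}\le8R^2s_e^1+5R\|\nu_e\|\ln_+\frac{\|\nu_e\|}{Rs_e^1}.
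\]
\end{lemma}
\begin{proof}
Drop the index $e$. Put $b=\|\nu\|/R$ and $t_k=(s^{k+1}-s^k)/s^k$. The sets have a common point, so any two predictors are at distance at most $2R$. Since $\|\lambda^{k-1}\|\le4Rs^k$, we get $\|\lambda^k\|\le6Rs^k$. Hence $0\le t_k\le\frac12$, and so $t_k\le\frac54\ln(1+t_k)$.

Let $\psi_k=\nu^T\lambda^k-\frac12\|\lambda^k\|^2$, so that $\psi_0=0$. The sum in the lemma equals
\[
\sum_{k=1}^K\frac{\psi_k-\psi_{k-1}}{s^k}=\frac{\psi_K}{s^{K+1}}+\sum_{k=1}^K\frac{t_k\psi_k}{s^{k+1}}.
\]
The first term on the right is at most $4R^2b$. If $t_k>0$, then $\|\lambda^k\|=4Rs^{k+1}$. Therefore, for all $k$,
\[
\frac{t_k\psi_k}{s^{k+1}}\le t_kR^2(4b-8s^{k+1})\le5R^2b\ln\frac{s^{k+1}}{s^k}-8R^2(s^{k+1}-s^k).
\]
With $S=s^{K+1}$, the left side of the lemma is thus at most
\[
R^2\big[4b+5b\ln(S/s^1)-6S+8s^1\big].
\]
Finally, $b\ln(S/s^1)\le S-b+b\ln_+(b/s^1)$. This is trivial for $b=0$, and otherwise follows from $\ln(S/b)\le S/b-1$. Substitution completes the proof.
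\end{proof}

\begin{theorem}\label{thm:gap}
Suppose each $\Y_i$ has diameter at most $R$, and the backbone has diameter at most $D$. For all $u\in\prod_i\Y_i$, all $V>0$ and all balanced $v$ with $|v|\le V$, SPCM satisfies
\begin{equation}
\Gap(u,v)\le\Delta(V):=\frac{8\bar LR^2}{K^2}+\frac{8aR^2}K+\frac{10DRV}K\ln_+\frac{N^2V}{aR}. \label{gap}
\end{equation}
\end{theorem}
\begin{proof}
Choose $\nu$ on the backbone by Lemma~\ref{lem:flow}(a). Each $r_i^k$ is nondecreasing in $k$, and $\|x_i^k-u_i\|\le R$. Summation by parts bounds the primal part of $\sum_k\Theta_k$ by
\[
\frac{R^2}2\sum_ir_i^K\le\frac{4N\bar LR^2}K+2R^2\sum_es_e^{K+1}.
\]
By \eqref{init}, $\sum_es_e^1\le Na/2$ and $s_e^1\ge a/N$. Lemma~\ref{lem:link} now gives
\[
\sum_k\Theta_k\le\frac{4N\bar LR^2}K+4NaR^2+5RDNV\ln_+\frac{N^2V}{aR}.
\]
Apply Lemma~\ref{lem:sum} and $A_K\ge K/2$.
\end{proof}

\section{Round Complexity of Distributed Consensus Optimization}

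\subsection{Algorithm in detail}
Agent $i$ stores $\lambda_{ij}=-\lambda_{ji}$ and $s_{ij}=s_{ji}$ for each of its links, so that $(C^T\lambda)_i=\sum_j\lambda_{ij}$. In two initial rounds, the agents count their neighbors and exchange the counts. Links lost during these rounds are omitted, which does not affect the bounds on $s_e^1$ used above. Each iteration then takes one round:
\begin{enumerate}
\item Compute $\tilde x_i^k$ and $z_i^k$ by \eqref{r}--\eqref{test}, without communication.
\item Broadcast $\tilde x_i^k$ to the neighbors.
\item Add $\gamma_ks_{ij}(\tilde x_i^k-\tilde x_j^k)$ to $\lambda_{ij}$, or set $\lambda_{ij}=0$ if the link has failed.
\item Compute $x_i^k$ by \eqref{cor} and update $s_{ij}$ by \eqref{scale}.
\end{enumerate}
Both ends of a link perform the same update, so multipliers and step sizes are never transmitted.

To solve \eqref{P}, we take $h_i=f_i$ and $x^*\in\Y_i\subseteq\X_i$. Write $u^*=(x^*,\dots,x^*)$.

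\begin{lemma}\label{lem:convert}
Assume (A1)--(A3). If $\Gap(u^*,v)\le\eta\le1$ for all balanced $v$ with $|v|\le4$, then $z$ is a $4\eta$-solution.
\end{lemma}
\begin{proof}
The vector $v_i^*=-\nabla f_i(x^*)-\xi_i$ is balanced, $|v^*|\le2$, and
\[
\Gap(u^*,v^*)=\frac1N\sum_i\big[B_i(z_i)+\xi_i^T(x^*-z_i)\big].
\]
Both terms in each bracket are nonnegative, because $z_i\in\X_i$. If $z_i\ne z_j$, add $N(z_i-z_j)/\|z_i-z_j\|$ to $v_i^*$ and subtract it from $v_j^*$. The resulting $v$ has $|v|\le4$, and the gap increases by $\|z_i-z_j\|$. Hence $\dist(z_j,\X_i)\le\|z_i-z_j\|\le\eta$. By (A3) and \eqref{breg},
\[
F(z_j)-F(x^*)=\frac1N\sum_i\big[B_i(z_j)+\xi_i^T(x^*-z_j)\big]\le2\Gap(u^*,v^*)+\eta^2+\eta\le4\eta.\qedhere
\]
\end{proof}

\subsection{Predetermined step sizes}

\begin{theorem}\label{thm:pre}
For every connected graph and $0<\epsilon\le1/64$,
\[
\frac\Psi{200\,\epsilon}\le\Tpre(\G,\epsilon)\le\frac{200\,\Gamma}\epsilon\le\frac{600\,\Psi\log_2(2D)}\epsilon.
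\]
The lower bound holds already in dimension two, with one quadratic objective known to all agents.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Choose weights with $W\mathcal R(w)\le2\Gamma^2$, scaled so that $W=N\Gamma$. Run the scheme with $\Y_i=\X_i$, $\ell_0=1$ and $s_e^k=w_e$ for all $k$. The test \eqref{test} always succeeds, so the method is predetermined and takes $K$ rounds.

The $\Theta_k$ now telescope, and $\|x_i^0-x^*\|\le1$. For $u=u^*$ and balanced $v$ with $|v|\le4$, Lemma~\ref{lem:flow}(b) gives
\[
\sum_k\Theta_k\le\frac12\sum_ir_i^1+\sum_e\frac{\|\nu_e\|^2}{2w_e}\le\frac{2N}K+2N\Gamma+16N\Gamma.
\]
By Lemma~\ref{lem:sum}, $\Gap(u^*,v)\le40\Gamma/K$. By Lemma~\ref{lem:convert}, $K=\lceil160\Gamma/\epsilon\rceil$ suffices. Lemma~\ref{lem:net} gives the last inequality of the theorem.

\emph{Lower bound: the instances.} Fix $\delta\in\{1,\dots,D\}$ and a set $\mathcal S$ of $\Pi=\Pi(\delta)\ge2$ agents with pairwise distances at least $\delta$. Pick $o\in\mathcal S$. Let
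\[
m=\Big\lfloor\frac1{64\epsilon}\Big\rfloor,\qquad\beta=\frac1{2m},\qquad b=(1,0)^T,\qquad f_i(x)=\frac\beta2\|x-b\|^2\quad\text{for all }i.
\]
For $i\notin\mathcal S$, let $\X_i=\R^2$. For $i\in\mathcal S$, let $\X_i$ be the line through the origin at angle $\varphi_i\in[-\pi/2,\pi/2]$. We take $\varphi_o=0$, and allow any other angles with
\[
t_i:=\sin^2\varphi_i\in\{0,1/m^2,2/m^2,\dots,1\}.
\]

All these instances satisfy (A1)--(A3). If every angle is zero, then $x^*=b$ and we take $\xi=0$. If some $\varphi_j\ne0$, then $x^*=0$. In that case take $\xi_j=N\beta(1,-\cot\varphi_j)^T$, $\xi_o=N\beta(0,\cot\varphi_j)^T$ and all other $\xi_i=0$. Then $|\xi|\le2\beta/|\sin\varphi_j|\le1$.

Suppose a predetermined method solves all these instances in $K$ rounds. Let $(\zeta,\zeta')$ be the output of agent $o$. If every angle is zero, the objective bound gives $(\zeta-1)^2\le4m\epsilon\le1/16$. If some $\varphi_j\ne0$, then $|\zeta'|\le\epsilon$ and $|\zeta\sin\varphi_j-\zeta'\cos\varphi_j|\le\epsilon$, so $|\zeta|\le2m\epsilon$. Thus
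\begin{equation}
\zeta\ge\tfrac34\ \text{ if all angles vanish},\qquad|\zeta|\le\tfrac1{32}\ \text{ otherwise}. \label{jump}
\end{equation}

\emph{Lower bound: the degree.} For $i\in\mathcal S$, the projection onto $\X_i$ is the matrix
\[
P_i=\begin{pmatrix}1-t_i&\sigma_i\\\sigma_i&t_i\end{pmatrix},\qquad\sigma_i=\sin\varphi_i\cos\varphi_i.
\]
Every vector held by agent $j$ after $k$ rounds is a linear combination, with coefficients independent of the angles, of $b$ and of vectors $P_{i_l}\cdots P_{i_1}b$. Here the indices lie in $\mathcal S$, consecutive indices differ, and
\[
d(i_1,i_2)+\dots+d(i_{l-1},i_l)+d(i_l,j)\le k.
\]
This follows by induction on the operations. Linear combinations and gradients preserve the form. A transmission adds at most one to the last distance. A projection by $j$ either leaves a product unchanged, or appends the index $j$ without changing the sum of distances. We use $P_j^2=P_j$ here.

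For $j=o$, every index other than $o$ is followed by a distance of at least $\delta$. So $\zeta$ is a polynomial of total degree at most $K/\delta$ in the variables $t_i,\sigma_i$, $i\in\mathcal S\setminus\{o\}$.

\emph{Lower bound: symmetrization.} Give each agent in $\mathcal S\setminus\{o\}$ its own $m^2$ coins. The $U=(\Pi-1)m^2$ coins are independent and show heads with probability $\tau$. Let $t_i$ be the fraction of heads of agent $i$, and give $\varphi_i$ an independent uniform sign. Put $Q(\tau)=\mathbb E\,\zeta$.

Averaging over the signs removes every monomial with an odd power of some $\sigma_i$. Since $\sigma_i^2=t_i(1-t_i)$, what remains is a polynomial of total degree at most $K/\delta$ in the $t_i$. The $l$-th moment of a binomial variable is a polynomial of degree at most $l$ in $\tau$. Hence $\deg Q\le K/\delta$.

Let $\zeta_l$ be the mean of $\zeta$ given exactly $l$ heads in total. It does not depend on $\tau$, and
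\[
Q(\tau)=\sum_{l=0}^U\binom Ul\tau^l(1-\tau)^{U-l}\zeta_l,\qquad Q'(0)=U(\zeta_1-\zeta_0).
\]
By \eqref{jump}, $\zeta_0\ge\frac34$ and $|\zeta_l|\le\frac1{32}$ for $l\ge1$. Thus $Q$ maps $[0,1]$ into $[-\frac1{32},\zeta_0]$, and \eqref{markov} gives
\[
\Big(\frac K\delta\Big)^2\ge U\,\frac{\zeta_0-1/32}{\zeta_0+1/32}\ge\frac{23}{25}\cdot\frac\Pi2\,m^2\ge\frac49\,\Pi m^2.
\]
Since $m\ge1/(128\epsilon)$, we obtain $K\ge\delta\sqrt{\Pi(\delta)}/(192\epsilon)$. Maximize over $\delta$.
\end{proof}

\begin{remark}
The lower bound covers three further kinds of methods.
\begin{enumerate}
\item On these instances, proximal steps on $f_i$, with or without the constraint $\X_i$, are composed of the permitted operations. Thus ADMM with predetermined penalties is covered.
\item The quotient $\|\nabla f_i(x)-\nabla f_i(y)\|/\|x-y\|$ always equals $\beta$ (we also read it so when $x=y$). A rule driven by this quotient makes the same choices on all the instances. This includes the adaptive rule of PPCM \cite{long}.
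\item The coefficients may be random, with a law independent of the sets, if the accuracy is required in expectation. By convexity, \eqref{jump} then holds for the mean output, and averaging preserves the degree bound.
\end{enumerate}
\end{remark}

\subsection{Adaptive step sizes}

\begin{theorem}\label{thm:ad}
For every connected graph and $0<\epsilon\le1/64$,
\[
\frac D{3\epsilon}\le\Tad(\G,\epsilon)\le\frac{3000\,D\ln N}\epsilon.
\]
SPCM attains the upper bound. It also does so under adversarial link failures, with $D$ the diameter of the backbone.
\end{theorem}
\begin{proof}
Run SPCM with $\Y_i=\X_i\cap\mathbb B(0,2)$, $R=4$ and $a=\ell_0=1$. By Lemma~\ref{lem:ball}, this is an adaptive projection method. For every $K$, Theorem~\ref{thm:gap} applies with $\bar L=1$ and
\[
\Delta(4)=\frac{128}{K^2}+\frac{128}K+\frac{320D\ln N}K\le\frac{700D\ln N}K.
\]
By Lemma~\ref{lem:convert}, any $K\ge2800D\ln N/\epsilon$ suffices. Rounding up and adding the two initial rounds gives the upper bound.

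The lower bound is the chain argument of \cite{as15,scaman}. Let $n=\lceil1/(2\epsilon)\rceil-1$, $c=n^{-1/2}$ and $f_i=0$. Two agents at distance $D$ hold the sets
\[
\{x\in\R^n:x_{(1)}=c,\ x_{(2)}=x_{(3)},\ x_{(4)}=x_{(5)},\dots\},\qquad\{x\in\R^n:x_{(1)}=x_{(2)},\ x_{(3)}=x_{(4)},\dots\},
\]
where $x_{(l)}$ denotes a coordinate. The other agents hold $\R^n$. Conditions (A1)--(A3) hold with $x^*=(c,\dots,c)$ and $\xi=0$.

The largest index of a nonzero coordinate can grow only by one at a time. It can become odd only at the first agent, and even only at the second. After fewer than $(n-1)D$ rounds, every output $z$ therefore has $z_{(n)}=0$. If $z$ were within $\epsilon$ of both sets, the Cauchy--Schwarz inequality would give
\[
c\le|z_{(1)}-c|+\sum_{l<n}|z_{(l+1)}-z_{(l)}|\le2\epsilon\sqrt n.
\]
This contradicts $n<1/(2\epsilon)$. Hence $\Tad\ge(n-1)D\ge D/(3\epsilon)$.
\end{proof}

\begin{remark}
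For SPCM, condition (A3) can be dropped if $\ln N$ is replaced by $O(\ln(N/\epsilon))$. On $\mathbb B(0,2)$ we have $\|\nabla f_i\|\le4$ and $f_i\ge f_i(x^*)-3$. Take $v_i=-\nabla f_i(z_j)$ for $i\ne j$, and let $v_j$ balance the sum. Convexity gives $F(z_j)-F(x^*)\le\Delta(8)$. Next take $v_i=-v_j$ in the direction of $z_i-z_j$, with the other blocks zero and $|v|=K$. This gives $\|z_i-z_j\|\le2(3+\Delta(K))/K=O(D\ln(NK)/K)$.
\end{remark}

\subsection{Linear convergence on changing networks}
We now replace (A1)--(A3) by the following assumptions. All $\X_i$ equal $\R^n$, each $f_i$ is convex with $L_i$-Lipschitz gradient, $L_i\ge\ell_0$, and $F$ is $\mu$-strongly convex. Put $\kappa=\bar L/\mu\ge1$. The agents share a number
\[
\rho_0\ge\max\Big\{4\|x^*\|,\ \frac1{N\sqrt{\bar L\mu}}\sum_i\|\nabla f_i(x^*)\|\Big\},\qquad\rho_0>0,
\]
which will enter only through its logarithm.

Start from $c_i^0=q_i^0=0$. In stage $m=0,1,\dots$, run SPCM on the links then available, with
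\[
R=2^{-m}\rho_0,\qquad\Y_i=\mathbb B(c_i^m,R/2),\qquad h_i(x)=f_i(x)+(q_i^m)^Tx,\qquad a=\ell_0/K.
\]
Then set $c^{m+1}=z$ and $q^{m+1}=q^m+p$.

\begin{theorem}\label{thm:lin}
There is an absolute constant $c_0$ with the following property. Suppose every stage has a backbone of diameter at most $D\le N$, possibly a different one in each stage, and
\[
K\ge c_0D\sqrt\kappa\,\ln(N\bar L/\ell_0).
\]
Then $\|c_i^m-x^*\|\le2^{-m-2}\rho_0$ for all $i$ and $m$. With $K$ of this order and $\epsilon\le\rho_0/2$, all agents are within $\epsilon$ of $x^*$ after
$O\big(D\sqrt\kappa\,\ln(N\bar L/\ell_0)\ln(\rho_0/\epsilon)\big)$ rounds.
\end{theorem}
\begin{proof}
In stage $m$, put $V=\sqrt{\bar L\mu}\,R$ and $w_i=\nabla f_i(x^*)+q_i^m$. The vector $w$ is balanced. We prove by induction that
\begin{equation}
\max_i\|c_i^m-x^*\|\le R/4,\qquad|w|\le V. \label{inv}
\end{equation}
This holds for $m=0$. Assume it for $m$. Then every $\Y_i$ contains $\mathbb B(x^*,R/4)$. With $t=K/(D\sqrt\kappa)$, formula \eqref{gap} gives
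\[
\Delta(2V)\le\mu R^2\Big[\frac{16}{t^2}+\frac{20}t\ln\frac{2tN^3\bar L}{\ell_0}\Big]\le\eta:=\frac{\mu R^2}{300}
\]
if $c_0$ is large enough. Apply Theorem~\ref{thm:gap} to $v=v'-w$, where $v'$ is balanced and $|v'|\le V$. Since $w$ and $p$ are balanced, the result is
\begin{equation}
\frac1N\sum_i\big[B_i(z_i)+(v_i')^Tz_i-B_i(u_i)-(w_i+p_i)^T(u_i-x^*)\big]\le\eta. \label{stage}
\end{equation}

First take $u=u^*$. The choice $v'=0$ gives $\frac1N\sum_iB_i(z_i)\le\eta$. Choosing $v_i'=-v_j'$ of norm $NV/2$ in the direction of $z_i-z_j$, with the other blocks zero, gives $\|z_i-z_j\|\le2\eta/V$. By strong convexity and \eqref{breg},
\[
\frac\mu2\|z_j-x^*\|^2\le\frac1N\sum_iB_i(z_j)\le2\eta+\frac{4\bar L\eta^2}{V^2}\le\frac{\mu R^2}{128}.
\]
Hence $\|z_j-x^*\|\le R/8$ for every $j$.

Next take $v'=0$ and $\alpha=R/(4\sqrt\kappa)$. Let $u_i=x^*-\alpha(w_i+p_i)/\|w_i+p_i\|$, or $u_i=x^*$ if $w_i+p_i=0$. Then \eqref{stage} and \eqref{breg} give
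\[
|w+p|\le\frac\eta\alpha+\frac{\bar L\alpha}2=\frac V{75}+\frac V8\le\frac V2.
\]
This proves \eqref{inv} for $m+1$.
\end{proof}

\begin{remark}
On every fixed graph, black-box first-order procedures need $\Omega(D\sqrt\kappa\ln(1/\epsilon))$ rounds \cite[Corollary~1]{scaman}. The instance used there has $\bar L/\mu$ of the order of the condition number of $F$. Theorem~\ref{thm:lin} is thus optimal up to the factor $\ln(N\bar L/\ell_0)$. The matching method in \cite{scaman} needs a reliable spanning tree, while the accelerated method of \cite{metelev} for failing links has a rate governed by Laplacian eigenvalues.

For $f_i(x)=\frac12\|x-b_i\|^2$ and $\ell_0=1$, the theorem gives deterministic averaging in $O(D\ln N\ln(\rho_0/\epsilon))$ rounds, and each backbone has to last only $O(D\ln N)$ rounds. The counting algorithm of Jahja and Yu \cite{jy} takes $O(D^3\log^2N)$ rounds with backbones lasting order $D^2\log^2N$ rounds. Their model is stricter, since it bounds message lengths and requires termination.
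\end{remark}

\subsection{Results and analysis}
Table~\ref{tab} evaluates Theorems~\ref{thm:pre} and~\ref{thm:ad} on common networks. The upper bounds on $\Gamma$ use unit weights; for the grid, the effective resistances are bounded \cite{chandra}. The lower bounds on $\Psi$ use $\delta=1$ in the first two rows and $\delta=D$ in the last two.

\begin{table}[h]
\centering
\caption{Optimal number of rounds, multiplied by $\epsilon$}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Network & Predetermined & Adaptive\\\hline
Complete graph or star & $\Theta(\sqrt N)$ & $O(\log N)$\\\hline
Three-dimensional grid & $\Theta(\sqrt N)$ & $O(N^{1/3}\log N)$\\\hline
Equal paths joined at one end & $\Theta(\sqrt{ND})$ & $O(D\log N)$\\\hline
Ring & $\Theta(N)$ & $\Theta(N)$\\\hline
\end{tabular}
\end{table}

The two networks tested in \cite{long} are the two extremes. On a ring, adaptation gains at most a constant factor in the worst case. On a complete graph, it gains a factor of order at least $\sqrt N/\log N$. In general the gain is $\Psi/D$ up to logarithmic factors, so it is large when many agents are far apart relative to the diameter. These are worst-case statements. We have not optimized the constants or run numerical experiments.

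\section{Conclusion}
With private constraints, the round complexity of projection methods depends on how their step sizes are chosen. Predetermined coefficients are limited by the square root of a commute time, and adapting to curvature does not remove this limit. Step sizes that follow the multipliers are limited only by the diameter, up to a logarithm, even when links fail adversarially. The factors $\log(2D)$ and $\log N$ between our upper and lower bounds remain open. So does the case of directed links, where the two ends cannot maintain a common multiplier.

\end{document}
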